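\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title[Better expander designs using tensor codes]{Better expander designs for Lasso and Dantzig selector using tensor codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Lasso; Dantzig selector; Expander; Column sparsity; Distortion; Minimax lower bound}

\begin{abstract}
We study sparse regression with binary $n\times p$ designs having $d$ ones per column. For all fixed $k$ and $C$, we construct such matrices with $p\ge n^C$ for which the largest ratio $\norm v_\infty/\norm v_1$ on the kernel has order exactly $d^{-k}$. Bounds based on coherence stop at order $1/d$.

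When $p$ is polynomial in the sparsity $s$ and $d$ grows like a power of $\log p$, these matrices can be appended to any expander design with expansion constant $1/24$, at a negligible cost in rows and degree. Under independent Gaussian noise of level $\sigma$, the lasso and the Dantzig selector then have $\ell_2$-error at most $\sigma s/(\log p)^{c\log\log p}$.

No estimator does as well on the usual expanders of such degree. When $d<s$ and $p$ exceeds a fixed power of $n$ and $s$, we prove a minimax lower bound of order at least $\sigma s/d$ for every single coefficient. It holds for random expanders of polylogarithmic degree, and for the full Parvaresh--Vardy graphs whose exponent is not a power of the characteristic.
\end{abstract}

\maketitle

\section{Introduction}

Sparse binary matrices are attractive designs for high-dimensional regression, because they are cheap to apply and can be built deterministically. We work in the model
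\[
y=\X\beta^\star+z,\qquad z\sim\mathcal N(0,\sigma^2I_n),
\]
where $\beta^\star\in\R^p$ has at most $s$ nonzero entries, $\X=\Phi/\sqrt d$, and $\Phi\in\{0,1\}^{n\times p}$ has $d$ ones in each column. The lasso \cite{Tib96} and the Dantzig selector \cite{CT07} are always tuned as in \cite{dC14}:
\begin{align}
\hat\beta&\in\arg\min_\beta\big\{\norm{y-\X\beta}_2^2+20\sigma\sqrt{\log p}\,\norm\beta_1\big\},\label{eq:lasso}\\
\hat\beta&\in\arg\min_\beta\big\{\norm\beta_1:\ \norm{\X^\top(y-\X\beta)}_\infty\le9\sigma\sqrt{\log p}\big\}.\label{eq:ds}
\end{align}
De Castro \cite{dC14} proved that both have $\ell_1$-error $O(\sigma s\sqrt{\log p})$ when $\Phi$ is an unbalanced expander (Definition~\ref{def:exp}). He applied this to random graphs and to the Parvaresh--Vardy graphs of Guruswami, Umans and Vadhan \cite{GUV09}. He interprets the bound as an error of order $\sigma\sqrt{\log p}$ per coordinate, and he leaves the distortion of the kernel of these designs undetermined.

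In this article we ask how evenly a design of degree $d$ can force the error to spread over the coordinates. The noiseless form of the question concerns the \emph{peak}
\[
\eta(\Phi)=\max\big\{\norm v_\infty/\norm v_1:\ v\in\ker\Phi,\ v\ne0\big\}.
\]
This is the quantity $\gamma_*$ of Juditsky and Nemirovski \cite{JN11}. It also governs the accuracy of deterministic point queries from the sketch $\Phi\beta$ \cite{NNW14}, where $d$ is the cost of an update.

A nearly square sparse matrix can have a tiny peak, as the incidence matrix of an even cycle shows. When $p$ is a large power of $n$, the known constructions \cite{DeV07,NNW14} rest on coherence, and coherence $\eta$ requires $\Omega(1/\eta)$ nonzero entries per column \cite{NN13}. To our knowledge, no family with $p\ge n^3$ and peak $o(1/d)$ was known. Our main result is that every power of $1/d$ occurs.

\begin{theorem}\label{thm:tensor}
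Let $k\ge1$ and $a\ge2$ be integers, and set $N=a^k$ and $B=k(2a)^k$. Let $t\ge N$ be an integer, let $Q\ge a\,t^{kN}$ be a prime power, and set $p=Q^N$. One can construct, deterministically and in time polynomial in $p$, a matrix $\Psi\in\{0,1\}^{n\times p}$ with $d=kt$ ones per column and $n=d\,p^{1/a}$ rows, such that
\begin{equation}\label{eq:tensor}
\forall\gamma\in\R^p,\qquad
\norm\gamma_\infty\le2^kp^{1/(2a)}\,\norm{\Psi\gamma}_2+(B/t)^k\,\norm\gamma_1 .
\end{equation}
Moreover, $\frac12(2t)^{-k}\le\eta(\Psi)\le(B/t)^k$.
\end{theorem}

\noindent
These parameters satisfy $p\ge n^{a-1}$. For fixed $k$ and $a$, the peak has order $d^{-k}$ and $n$ can be taken polynomial in $d$. The matrix $\Psi$ can be added to a given expander design almost for free.

\begin{theorem}\label{thm:lasso}
For every $C\ge1$ there is $c>0$ with the following property. Let $2s\le p\le s^C$, and let $\Phi_0\in\{0,1\}^{n_0\times p}$ be a $(2s,1/24)$-expander of degree $d_0\ge2$. Let $\kappa$ be an integer with
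\[
1\le\kappa\le c\,\log\min\{d_0,\ \log p/\log d_0\}.
\]
In deterministic polynomial time, one can append at most $n_0/\sqrt s$ rows to $\Phi_0$ and obtain a $(2s,1/12)$-expander $\Phi$ of degree $d\le d_0+d_0^{2/3}$ for which the following holds. For every $s$-sparse $\beta^\star$, with probability at least $1-1/p$, the lasso and the Dantzig selector satisfy
\[
\norm{\hat\beta-\beta^\star}_\infty\le404\,\frac{\sigma s\sqrt{\log p}}{d^{2\kappa}},
\qquad
\norm{\hat\beta-\beta^\star}_2\le404\,\frac{\sigma s\sqrt{\log p}}{d^{\kappa}} .
\]
\end{theorem}

\noindent
The extra rows are needed: on the usual expanders, changing the estimator cannot replace them. These designs consist of $d$ blocks of $m$ rows, and their blocks behave almost independently. We call this equidistribution (Definition~\ref{def:equi}).

\begin{theorem}\label{thm:lower}
Let $\Phi$ be an equidistributed design with $d$ blocks of $m$ rows. Assume that
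\begin{equation}\label{eq:range}
d<s\qquad\text{and}\qquad\max\{m,20s\}^{12}\le p\le m^d .
\end{equation}
Then, for every coordinate $j$:
\begin{enumerate}
\item[(i)] for every estimator $\hat\theta$ of $\beta^\star_j$, there is an $s$-sparse $\beta^\star$ such that
\[
\P\Big(|\hat\theta-\beta^\star_j|\ge\frac{\sigma s\,(\log p)^{3/2}}{333\,d\log m}\Big)\ge\frac13\,;
\]
\item[(ii)] there is $v\in\ker\Phi$ with $v_j\ge1/2$ and $\norm v_1\le7d$. In particular $\eta(\Phi)\ge1/(14d)$.
\end{enumerate}
\end{theorem}

\noindent
On the random expanders of Section~\ref{sec:codes}, the lasso attains the rate (i) in sup-norm, up to an absolute constant. The next statement combines the last two theorems.

\begin{corollary}\label{cor:sep}
Fix $\alpha>0$. Section~\ref{sec:codes} specifies two families of expander designs, with $s\to\infty$ and $p$ polynomial in $s$:
\begin{itemize}
\item random designs with $d=O(\log p)$ and $n=O(s\log p)$;
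\item Parvaresh--Vardy designs with $d=(\log p)^{O(1)}$ and $n\le s^{1+\alpha}$.
\end{itemize}
For large $s$ (and with high probability over the random design), every estimator has sup-norm error at least $\sigma s/(\log p)^{O(1)}$ with probability at least $1/3$, for some $s$-sparse $\beta^\star$. After the rows of Theorem~\ref{thm:lasso} are appended, the lasso and the Dantzig selector have $\ell_2$-error at most $\sigma s/(\log p)^{c\log\log p}$ with probability at least $1-1/p$, for every $s$-sparse $\beta^\star$. The constants depend only on $\alpha$.
\end{corollary}

\noindent
For comparison, least squares on the true support has $\ell_2$-error $O(\sigma\sqrt s)$ on any expander design (Section~\ref{sec:RE}). The standard minimax lower bounds \cite{RWY11,Ver12,CD13} have order $\sigma\sqrt{s\log(p/s)}$. Thus, on the two families above, not knowing the support costs a factor $s^{1/2-o(1)}$ in $\ell_2$, although it costs only a logarithmic factor in $\ell_1$. Obstructions to coordinatewise estimation were found earlier by Cai and Guo \cite{CG17}, for Gaussian designs with unknown covariance, and by Chen, Li, Tian and Zhu \cite{CLTZ26}, for sub-Gaussian designs with adversarial noise. In Theorem~\ref{thm:lower} the design is fixed and sparse, and the noise is independent.

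Section~\ref{sec:exp} collects what we need about expanders. Section~\ref{sec:proofs} proves the three theorems. Section~\ref{sec:cond} relates them to the usual conditions on designs. Section~\ref{sec:codes} proves equidistribution of the usual constructions and deduces the corollary.

\section{Expander designs}\label{sec:exp}

We write $[n]=\{1,\dots,n\}$, and logarithms are natural. A bipartite graph is identified with its adjacency matrix, whose columns are the left vertices.

\begin{definition}\label{def:exp}
A matrix $\Phi\in\{0,1\}^{n\times p}$ with $d$ ones per column is an $(s,\varepsilon)$-expander of degree $d$ if, for every $x\le s$, the supports of any $x$ columns cover at least $(1-\varepsilon)dx$ rows.
\end{definition}

\begin{definition}\label{def:equi}
Maps $g_1,\dots,g_d:[p]\to[m]$ define a design with $d$ blocks of $m$ rows, by $\Phi_{(i,b),j}=\mathbf 1\{g_i(j)=b\}$. It is equidistributed if, for $K$ uniform on $[p]$, every $T\subseteq[d]$ and every $b\in[m]^T$,
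\[
\big|\P\big(g_i(K)=b_i\text{ for all }i\in T\big)-m^{-|T|}\big|\le p^{-1/3}.
\]
\end{definition}

\noindent
Expansion is used only through the following inequality, which builds on \cite{BGIKS08}.

\begin{lemma}[Lemma 3.2 in \cite{dC14}]\label{lem:udp}
Let $\Phi$ be a $(2s,1/12)$-expander of degree $d$, with $p>\max\{d,12\}$. For all $\gamma\in\R^p$ and all $S\subseteq[p]$ with $|S|\le s$,
\[
5\norm{\gamma_S}_1\le6\sqrt s\,\norm{\X\gamma}_2+\norm\gamma_1 .
\]
\end{lemma}

\noindent
We record its standard consequence in the form that we use.

\begin{lemma}\label{lem:basic}
Let $\Phi$ be as in Lemma~\ref{lem:udp}, and let $\beta^\star$ be $s$-sparse. With probability at least $1-1/p$, the error $\gamma=\hat\beta-\beta^\star$ of \eqref{eq:lasso} or \eqref{eq:ds} satisfies
\[
\sqrt s\,\norm{\X\gamma}_2+\norm\gamma_1\le404\,\sigma s\sqrt{\log p},
\qquad
\norm{\X^\top\X\gamma}_\infty\le12\,\sigma\sqrt{\log p}.
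\]
\end{lemma}

\begin{proof}
Put $\lambda_0=2\sigma\sqrt{\log p}$. The columns of $\X$ are unit vectors, so $\norm{\X^\top z}_\infty\le\lambda_0$ with probability at least $1-1/p$. We work on this event. Both estimators satisfy $\norm{\X^\top(y-\X\hat\beta)}_\infty\le5\lambda_0$, which gives the second bound.

Let $S$ be the support of $\beta^\star$. For the lasso, comparing the objective at $\hat\beta$ and at $\beta^\star$ gives $\norm{\X\gamma}_2^2\le12\lambda_0\norm{\gamma_S}_1-8\lambda_0\norm{\gamma_{S^c}}_1$. For the Dantzig selector, $\beta^\star$ is feasible, so $\norm{\gamma_{S^c}}_1\le\norm{\gamma_S}_1$, and also $\norm{\X\gamma}_2^2\le5.5\lambda_0\norm\gamma_1$. In both cases
\[
\norm\gamma_1\le2.5\norm{\gamma_S}_1,\qquad\norm{\X\gamma}_2^2\le12\lambda_0\norm{\gamma_S}_1 .
\]
Lemma~\ref{lem:udp} then gives $\norm{\gamma_S}_1\le2.4\sqrt s\norm{\X\gamma}_2$. Hence $\norm{\X\gamma}_2\le28.8\lambda_0\sqrt s$ and $\norm\gamma_1\le6\sqrt s\norm{\X\gamma}_2$, and the first bound follows.
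\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{The tensor design}

Let $\Pol$ be the space of polynomials in $\F_Q[Y_1,\dots,Y_k]$ of degree less than $a$ in each variable. It has dimension $N$, hence $p$ elements, and it indexes the columns of $\Psi$. We shall choose field elements $\omega_{i,l}$ for $i\in[k]$ and $l\in[t]$. The rows are the triples $(i,l,g)$, where $g\in\Pol$ does not involve $Y_i$, and
\[
\Psi_{(i,l,g),f}=\mathbf 1\big\{f|_{Y_i=\omega_{i,l}}=g\big\}.
\]
There are $kt$ ones per column and $kt\,p^{1/a}$ rows. For $k=1$ this is DeVore's construction \cite{DeV07}.

The idea is visible for $k=2$. Comparing two polynomials on the $t$ horizontal lines distinguishes them up to an error of order $1/t$, caused by the lines on which they agree. The same is true of the vertical lines. The rows also let us compare the polynomials at the $t^2$ grid points. On a generic grid, this third comparison makes the sum of the first two errors, up to $O(1)$ grid points. Subtracting it leaves an error of order $1/t^2$. The alternating sum that does this for general $k$ is borrowed from the Boolean sums of multivariate interpolation \cite{Smo63,Gor71}.

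For $u\in[t]^k$ and $I\subseteq[k]$, let $f_{I,u}$ be the polynomial obtained from $f$ by substituting $Y_i=\omega_{i,u_i}$ for all $i\in I$. Write $f(u)=f_{[k],u}\in\F_Q$. The first lemma provides a generic grid.

\begin{lemma}\label{lem:grid}
In time polynomial in $p$, one can choose the $\omega_{i,l}$, distinct for each fixed $i$, so that the following holds. Let $\emptyset\ne L\subseteq[k]$, and let $g\in\Pol$ be nonzero and involve only the variables $Y_i$, $i\in L$. Then there is a set $\mathcal B(g,L)\subseteq L\times[t]$ of size at most $kN$ such that
\[
g(u)=0\quad\Longrightarrow\quad(i,u_i)\in\mathcal B(g,L)\ \text{ for some }i\in L .
\]
\end{lemma}

\begin{proof}
Call $u^1,\dots,u^N\in[t]^k$ a matching if any two of them differ in every coordinate. There are at most $t^{kN}$ matchings. To each one, attach the determinant of the $N\times N$ matrix of values of the monomials of $\Pol$ at $u^1,\dots,u^N$. View it as a polynomial in the indeterminates $\omega_{i,l}$. Distinct rows involve disjoint sets of indeterminates. Hence the $N!$ terms of the determinant are distinct monomials, so it is nonzero, and it has degree less than $a$ in each indeterminate.

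Assign the $\omega_{i,l}$ one at a time, keeping every determinant a nonzero polynomial. At each step a determinant excludes at most $a-1$ values, and distinctness excludes fewer than $t$. Since $Q\ge a\,t^{kN}$, some value remains. There are at most $Q$ determinants, each with $N!\le Q$ terms, so this takes polynomial time. In the end, no nonzero element of $\Pol$ vanishes on a whole matching.

The value $g(u)$ depends only on $u_L=(u_i)_{i\in L}$. Take a maximal family of zeros $u_L$, any two of which differ in every coordinate of $L$. If it had $N$ members, we could extend them to a matching, because $t\ge N$. So it has fewer than $N$ members. Let $\mathcal B(g,L)$ be the set of pairs $(i,u_i)$ that they use. By maximality, every zero uses one of these pairs.
\end{proof}

\noindent
For $f\in\Pol$ and $u\in[t]^k$, define
\[
\Lambda(f,u)=\sum_{I\subseteq[k]}(-1)^{|I|}\,\mathbf 1\{f_{I,u}=0\}.
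\]
The key point is that the next bound does not depend on $t$.

\begin{lemma}\label{lem:cancel}
For every $f\in\Pol$, we have $\sum_{u\in[t]^k}|\Lambda(f,u)|\le B^k$.
\end{lemma}

\begin{proof}
Fix $f$, a proper subset $J$ of $[k]$, and values $u_J$. For each $I\subseteq J$ with $f_{I,u}\ne0$, expand $f_{I,u}$ in the monomials of the variables indexed by $J\setminus I$. Let $g_I$ be the first nonzero coefficient, in some fixed order. It is a polynomial in the variables indexed by $J^c$. Set
\[
\mathcal C(J,u_J)=\bigcup_I\mathcal B(g_I,J^c),\qquad\text{so that}\quad|\mathcal C(J,u_J)|\le2^{|J|}kN .
\]
We claim that $\Lambda(f,u)=0$ if $(i,u_i)\notin\mathcal C(J,u_J)$ for all $i\in J^c$.

Indeed, let $I\subseteq J$ and $I'\subseteq J^c$. If $f_{I,u}=0$, then $f_{I\cup I',u}=0$. If $f_{I,u}\ne0$, then $g_I(u)\ne0$ by Lemma~\ref{lem:grid}. This number is a coefficient of $f_{I\cup J^c,u}$, so $f_{I\cup J^c,u}\ne0$ and therefore $f_{I\cup I',u}\ne0$. Thus $\mathbf 1\{f_{I\cup I',u}=0\}$ does not depend on $I'$. Since $J^c\neq\emptyset$, the alternating sum over $I'$ vanishes. This proves the claim.

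Now suppose that $\Lambda(f,u)\ne0$. Start from $J=\emptyset$. By the claim, some $i\notin J$ satisfies $(i,u_i)\in\mathcal C(J,u_J)$. Add it to $J$ and repeat. This describes $u$ by $k$ successive choices, each from a set determined by the earlier ones. The number of such $u$ is therefore at most
\[
\prod_{j=0}^{k-1}2^jkN=2^{k(k-1)/2}(kN)^k .
\]
As $|\Lambda(f,u)|\le2^k$, the sum is at most $(2^{(k+1)/2}kN)^k\le B^k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tensor}}

Fix a column $f_0\in\Pol$, and let $\E_u$ denote the average over $[t]^k$. Isolating the term $I=\emptyset$ in $\Lambda$ gives, for all $f\in\Pol$,
\begin{equation}\label{eq:identity}
\mathbf 1\{f=f_0\}=\E_u\Lambda(f-f_0,u)-\sum_{I\ne\emptyset}(-1)^{|I|}\,\E_u\mathbf 1\{(f-f_0)_{I,u}=0\}.
\end{equation}
Let $I\ne\emptyset$ and pick $i\in I$. Given $u$ with $u_i=l$, the polynomial $(f-f_0)_{I,u}$ depends on $f$ only through $f|_{Y_i=\omega_{i,l}}$. Averaging first over the other coordinates of $u$, we get
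\[
\E_u\mathbf 1\{(f-f_0)_{I,u}=0\}=(\Psi^\top w_I)_f ,
\]
where $w_I$ is supported on the $t\,p^{1/a}$ rows $(i,\cdot,\cdot)$ and has entries in $[0,1/t]$. In particular $\norm{w_I}_2\le p^{1/(2a)}$. Multiply \eqref{eq:identity} by $\gamma_f$ and sum over $f$. Lemma~\ref{lem:cancel} gives
\[
|\gamma_{f_0}|\le(B/t)^k\norm\gamma_1+\sum_{I\ne\emptyset}|\langle w_I,\Psi\gamma\rangle| .
\]
This proves \eqref{eq:tensor} and the upper bound on $\eta(\Psi)$.

For the lower bound, view vectors as functions on the additive group $\Pol$. Let $H_{i,l}$ be the subgroup of polynomials that vanish on $Y_i=\omega_{i,l}$. Let $\pi_{i,l}$ and $\pi$ be the uniform probability vectors on $H_{i,l}$ and on $\Pol$. Then $\Psi v=0$ if and only if $v*\pi_{i,l}=0$ for all $i,l$. For $l\ne l'$ we have $H_{i,l}+H_{i,l'}=\Pol$, because $a\ge2$ and $\omega_{i,l}\ne\omega_{i,l'}$. Hence $\pi_{i,l}*\pi_{i,l'}=\pi$, and
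\[
v^{(i)}=\delta_0-\sum_{l=1}^t\pi_{i,l}+(t-1)\pi
\]
satisfies $v^{(i)}*\pi_{i,l}=0$ for all $l$. So $v=v^{(1)}*\dots*v^{(k)}$ lies in $\ker\Psi$, and $\norm v_1\le(2t)^k$. In the expansion of $v$, every term except $\delta_0$ is a multiple of the uniform probability on a subgroup with at least $Q$ elements. Since $Q\ge2t^{2k}\ge2(2t)^k$, we get $v_0\ge1-(2t)^k/Q\ge1/2$. \qed

\subsection{Proof of Theorem \ref{thm:lasso}}

Put $M=\min\{d_0,\log p/\log d_0\}$ and
\[
a=\lceil4C\rceil,\qquad k=8\kappa,\qquad t=\lceil\sqrt{d_0}\,\rceil,
\]
with $N$ and $B$ as in Theorem~\ref{thm:tensor}. The numbers $48B$, $2kN^2$ and $88C\kappa$ are at most $C_1^\kappa$, for some $C_1$ depending only on $C$. Taking $c=1/(6\log C_1)$, we obtain
\begin{equation}\label{eq:small}
\max\{48B,\ 2kN^2,\ 88C\kappa\}\le M^{1/6}.
\end{equation}
In particular $a\le N\le t\le d_0$ and $2kN^2\log t\le\log p$.

Let $Q$ be the power of two with $p^{1/N}\le Q<2p^{1/N}$. Then $Q\ge t^{2kN}\ge a\,t^{kN}$, so Theorem~\ref{thm:tensor} applies. Its matrix has $Q^N$ columns, with $p\le Q^N\le2^Np\le p^2$. Hence $Q^{N/a}\le s^{2C/a}\le\sqrt s$. Let $\Psi$ consist of $p$ of these columns, and let $\Phi$ be $\Phi_0$ stacked on $\Psi$.

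By \eqref{eq:small}, each column gains $kt\le2k\sqrt{d_0}\le d_0^{2/3}/24$ ones. The number of new rows is at most $d_0\sqrt s\le n_0/\sqrt s$, since expansion gives $n_0\ge d_0s$. Any $x\le2s$ columns cover at least $\frac{23}{24}d_0x\ge\frac{23}{25}dx$ rows, so $\Phi$ is a $(2s,1/12)$-expander.

We now bound the two terms of \eqref{eq:tensor}. First, $B/t\le d_0^{-1/3}$ and $d\le d_0^{4/3}$, so $(B/t)^k\le d^{-2\kappa}$. Second, \eqref{eq:small} gives
\[
44C\kappa\log d\le88C\kappa\log d_0\le\log p\le C\log s,
\]
that is, $d^{11\kappa}\le s^{1/4}$. Since $\norm{\Psi\gamma}_2\le\sqrt d\,\norm{\X\gamma}_2$, we get
\[
2^kQ^{N/(2a)}\norm{\Psi\gamma}_2\le d^{9\kappa}s^{1/4}\norm{\X\gamma}_2\le d^{-2\kappa}\sqrt s\,\norm{\X\gamma}_2 .
\]
Therefore, for all $\gamma\in\R^p$,
\[
\norm\gamma_\infty\le d^{-2\kappa}\big(\sqrt s\,\norm{\X\gamma}_2+\norm\gamma_1\big).
\]
Lemma~\ref{lem:basic} applies, because $p\ge d^{44}$, and gives the sup-norm bound. The $\ell_2$ bound follows from $\norm\gamma_2^2\le\norm\gamma_1\norm\gamma_\infty$. \qed

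\subsection{Proof of Theorem \ref{thm:lower}}

We build two priors that disagree on $\beta^\star_j$. They would give the same law to $y$ if the blocks were exactly independent. The following lemma shows that the noise hides small departures from independence. It is a second moment argument in the spirit of channel resolvability \cite{HV93}. For $D\subseteq[d]$ and $b\in[m]^D$, write $x(b)=d^{-1/2}\sum_{i\in D}e_{(i,b_i)}$.

\begin{lemma}\label{lem:tv}
Let $b$ be random in $[m]^D$, with $|\P(b_T=c)-m^{-|T|}|\le\delta$ for all $T\subseteq D$ and $c\in[m]^T$. Let $\tilde b$ be uniform on $[m]^D$, and let $\xi\sim\mathcal N(0,I_n)$ be independent of both. For $\tau>0$, the laws of $\tau x(b)+\xi$ and $\tau x(\tilde b)+\xi$ are at total variation distance at most $(\delta e^{\tau^2})^{1/2}$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $b$ minus the law of $\tilde b$, and let $\nu_T$ be its marginal on $T$. Then $\norm{\nu_T}_2^2\le\norm{\nu_T}_1\norm{\nu_T}_\infty\le2\delta$. Let $L_c$ be the density of $\mathcal N(\tau x(c),I_n)$ with respect to $\mathcal N(0,I_n)$, and put $\rho=e^{\tau^2/d}-1$. Then
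\[
\E\,L_c(\xi)L_{c'}(\xi)=e^{\tau^2\langle x(c),x(c')\rangle}=\prod_{i\in D}\big(1+\rho\,\mathbf 1\{c_i=c'_i\}\big).
\]
Expanding the product gives
\[
\E\Big(\sum_c\nu(c)L_c(\xi)\Big)^2=\sum_{T\subseteq D}\rho^{|T|}\norm{\nu_T}_2^2\le2\delta(1+\rho)^d=2\delta e^{\tau^2}.
\]
The total variation distance is at most half the square root of the left side.
\end{proof}

\begin{proof}[Proof of (i)]
Set
\[
\tau=\sqrt{\frac{\log p}{12}},\qquad r=\Big\lfloor\frac{\log p}{12\log m}\Big\rfloor,\qquad G=\Big\lfloor\frac{s-1}d\Big\rfloor .
\]
By \eqref{eq:range}, we have $1\le r<d$, $m^r\le p^{1/12}$ and $G\ge s/(2d)$. For $l\in[Gd]$, let $R_l\subseteq[d]$ be the set $\{l,\dots,l+r-1\}$ taken modulo $d$. Every $i\in[d]$ lies in exactly $Gr$ of these sets.

Draw independent columns as follows. For $l\in[Gd]$, let $K_l$ be uniform among the columns $K$ with $g_i(K)=g_i(j)$ for all $i\in R_l$. For $l\in[G(d-r)]$, let $K'_l$ be uniform on $[p]$. The two priors are the laws of the $s$-sparse vectors
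\[
\beta^0=\sigma\tau\sum_{l=1}^{G(d-r)}e_{K'_l},
\qquad
\beta^1=\sigma\tau\Big(\sum_{l=1}^{Gd}e_{K_l}-Gr\,e_j\Big).
\]
Let $P_0$ and $P_1$ be the resulting laws of $y/\sigma$. Note that $\X e_K=x(g(K))$, where $g=(g_1,\dots,g_d)$.

By equidistribution, the proportion of columns allowed for $K_l$ is at least $m^{-r}-p^{-1/3}\ge m^{-r}/2$. Applying equidistribution to $R_l$ and to $T\cup R_l$, for $T\subseteq[d]\setminus R_l$ and $c\in[m]^T$, gives
\[
\big|\P(g_T(K_l)=c)-m^{-|T|}\big|\le\frac{2p^{-1/3}}{m^{-r}/2}\le4p^{-1/4}.
\]
Now replace the entries of $g(K_l)$ outside $R_l$ by independent uniform ones, for one $l$ at a time. Do the same for all the entries of each $g(K'_l)$. The summands are independent. So, by Lemma~\ref{lem:tv}, each replacement changes the law of $y/\sigma$ by at most $(4p^{-1/4}p^{1/12})^{1/2}=2p^{-1/12}$.

After the replacements, the two laws are equal. Indeed, in each block $i$, the $Gr$ summands with $i\in R_l$ cancel the contribution of $-Gr\,e_j$. What remains in that block is a sum of $G(d-r)$ independent uniform terms, independently across blocks, exactly as for $\beta^0$. There were at most $2s$ replacements, so
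\[
\mathrm{TV}(P_0,P_1)\le4s\,p^{-1/12}\le1/5 .
\]

The probability that some $K_l$ or $K'_l$ equals $j$ is at most $3s\,m^r/p<1/100$. Outside this event, $\beta^0_j=0$ and $\beta^1_j=-A$, where $A=\sigma\tau Gr$. Suppose that $\P(|\hat\theta-\beta^\star_j|\ge A/2)<1/3$ for every $s$-sparse $\beta^\star$. Then the probabilities of $\{|\hat\theta|<A/2\}$ under $P_0$ and $P_1$ differ by at least $1/3-1/100>1/5$, a contradiction. Finally,
\[
\frac A2\ge\frac\sigma2\sqrt{\frac{\log p}{12}}\cdot\frac s{2d}\cdot\frac{\log p}{24\log m}\ge\frac{\sigma s(\log p)^{3/2}}{333\,d\log m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Put $\delta=p^{-1/3}$. Let $W$ be the space of vectors $w\in\R^n$ whose $d$ block sums share a common value $\bar w$. It contains the range of $\Phi$, and $d|\bar w|\le\norm w_1$. Define $U:W\to\R^p$ by
\[
(Uw)_{j'}=\frac1p\Big(m\sum_{i=1}^dw_{(i,g_i(j'))}-(d-1)\bar w\Big).
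\]
Then $\norm{Uw}_\infty\le2m\norm w_1/p$, and $\norm{Uw}_1\le(2+m\delta)\norm w_1\le3\norm w_1$. With $K$ uniform on $[p]$,
\[
(\Phi Uw)_{(i,b)}=m\sum_{i',b'}w_{(i',b')}\,\P\big(g_i(K)=b,\ g_{i'}(K)=b'\big)-(d-1)\bar w\,\P\big(g_i(K)=b\big).
\]
If the $g_i(K)$ were independent and uniform, this would equal $w_{(i,b)}$. By equidistribution, it differs from $w_{(i,b)}$ by at most $2m\delta\norm w_1$. Summing over the rows and using \eqref{eq:range},
\[
\norm{\Phi Uw-w}_1\le2dm^2\delta\,\norm w_1\le\tfrac12\norm w_1 .
\]
So $\Phi U$ is invertible on $W$, and there is $w\in W$ with $\Phi Uw=\Phi e_j$ and $\norm w_1\le2d$. The vector $v=e_j-Uw$ lies in $\ker\Phi$. It satisfies $\norm v_1\le1+6d$ and $v_j\ge1-4md/p\ge1/2$.
\end{proof}

\section{Consequences for the standard conditions}\label{sec:cond}

\subsection{Coherence}\label{sec:coh}

Let $\Phi$ be as in Lemma~\ref{lem:udp}, and suppose that any two columns share at most $\varrho$ rows. Then $\X^\top\X-I_p$ has entries in $[0,\varrho/d]$. As in Lounici's argument \cite{Lou08}, Lemma~\ref{lem:basic} gives, with probability at least $1-1/p$,
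\begin{equation}\label{eq:coh}
\norm{\hat\beta-\beta^\star}_\infty\le\sigma\sqrt{\log p}\,\big(12+404\,s\varrho/d\big).
\end{equation}
When $\varrho=O(\log p/\log m)$, this matches Theorem~\ref{thm:lower}(i) up to a constant. However, $\varrho\ge1$ as soon as $pd>n$, so this argument never gains more than a factor $d$ over the $\ell_1$ bound. In particular it cannot yield Theorem~\ref{thm:lasso}. Nelson and Nguyen \cite{NN13} prove the corresponding limit on coherence for sparse real matrices. Theorem~\ref{thm:tensor} shows that their limit does not extend to the peak.

\subsection{Restricted eigenvalues}\label{sec:RE}

Lemma~\ref{lem:udp} gives $\norm\gamma_1\le\frac32\sqrt s\norm{\X\gamma}_2$ for $s$-sparse $\gamma$. By duality, $\epsilon^\top(\X_S^\top\X_S)^{-1}\epsilon\le9s/4$ for every $|S|\le s$ and every sign vector $\epsilon$. Averaging over $\epsilon$ bounds the trace. Hence least squares on a known support has mean squared $\ell_2$-error at most $9\sigma^2s/4$.

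The compatibility constant of an expander design is bounded below by an absolute constant \cite{dC14}. A remark in that paper extends this conclusion to the restricted eigenvalue of \cite{BRT09}. The extension fails for both families of Corollary~\ref{cor:sep}.

\begin{proposition}
Under the assumptions of Theorem~\ref{thm:lower}, some nonzero $s$-sparse $\gamma$ satisfies $\norm{\X\gamma}_2\le14d\,(s-1)^{-1/2}\norm\gamma_2$.
\end{proposition}

\begin{proof}
We use Maurey's sampling argument. Write the vector of Theorem~\ref{thm:lower}(ii) as $v=v_je_j+v'$, with $v'_j=0$. Let $\tilde v$ be the average of $s-1$ independent vectors, each equal to $\norm{v'}_1\operatorname{sign}(v'_l)e_l$ with probability $|v'_l|/\norm{v'}_1$. Then $\gamma=v_je_j+\tilde v$ is $s$-sparse and $\norm\gamma_2\ge1/2$. Since $\E\gamma=v\in\ker\X$, we have $\E\norm{\X\gamma}_2^2\le(7d)^2/(s-1)$.
\end{proof}

\subsection{The verifiable condition of Juditsky and Nemirovski}

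Condition $\mathbf H_{s,\infty}(1/3)$ of \cite{JN11} asks for a matrix $H$ such that
\[
\forall\gamma\in\R^p,\qquad\norm\gamma_\infty\le\norm{H^\top\X\gamma}_\infty+\norm\gamma_1/(3s).
\]
It can be checked by linear programming, and it forces $\eta(\Phi)\le1/(3s)$. So the designs of Theorem~\ref{thm:lower} satisfy it only up to order $O(d)$, however well they expand. Identity \eqref{eq:identity} shows that the tensor design satisfies it for all $s\le(t/B)^k/3$, which has order $d^k$ for fixed $k$ and $a$.

\subsection{Distortion of the kernel}

The distortion $\Delta(\Phi)$ is the largest value of $\sqrt p\,\norm v_2/\norm v_1$ on $\ker\Phi\setminus\{0\}$. It is linked to the lasso in \cite{dC13}, and it satisfies
\[
\eta(\Phi)\le\Delta(\Phi)/\sqrt p\le\sqrt{\eta(\Phi)} .
\]
For $p$ proportional to $n$, Guruswami, Lee and Razborov \cite{GLR10} use expanders to build kernels of small distortion. In the same regime, Guruswami, Manohar and Mosheiff \cite{GMM21} show that random sparse biregular matrices have large distortion.

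Our results concern $p$ much larger than $n$. Both families of Corollary~\ref{cor:sep} have $\Delta\ge\sqrt p/(14d)$, within a polylogarithmic factor of the largest possible value. The tensor design has $\Delta=O(\sqrt p\,d^{-k/2})$ for fixed $k$ and $a$. By \cite{KT07}, basis pursuit with $\Psi$ then recovers every $\beta$ with $\ell_2$-error $O(s^{-1/2})\min_{|S|\le s}\norm{\beta_{S^c}}_1$, for an $s$ of order $d^k$. So $O(s^{1/k})$ ones per column suffice for this $\ell_2/\ell_1$ guarantee, with $n$ polynomial in $s$ and $p\ge n^{a-1}$.

\section{Equidistribution of random and Parvaresh--Vardy designs}\label{sec:codes}

\subsection{Random designs}

\begin{proposition}\label{prop:random}
Let the $g_i(j)$ be independent and uniform on $[m]$. Assume that $m\ge400s$, $48\log p\le d\le\sqrt s$ and $p\ge m^{12}$. With probability tending to one as $p\to\infty$, the design is an equidistributed $(2s,1/24)$-expander, and any two columns share at most $6\log p/\log m$ rows.
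\end{proposition}

\begin{proof}
There are $(m+1)^d$ pairs $(T,b)$. By Hoeffding's inequality, each violates Definition~\ref{def:equi} with probability at most $2\exp(-2p^{1/3})$. Since $d\log(m+1)=o(p^{1/3})$, equidistribution follows.

The other two claims are standard. Reveal the $dx$ values of $x\le2s$ given columns one at a time. Each repeats an earlier value of its block with conditional probability at most $2s/m$. So at least $dx/24$ repeats occur with probability at most $(48es/m)^{dx/24}\le p^{-2x}$. A union bound over the sets of columns gives expansion. Two given columns share at least $\varrho$ rows with probability at most $(d/m)^\varrho\le m^{-\varrho/2}$, which is below $p^{-3}$ for $\varrho>6\log p/\log m$.
\end{proof}

\noindent
These parameters satisfy \eqref{eq:range}. By Theorem~\ref{thm:lower} and \eqref{eq:coh}, the minimax sup-norm error on these designs has order exactly $\sigma s(\log p)^{3/2}/(d\log m)$.

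\subsection{Parvaresh--Vardy designs}

Let $E\in\F_q[Y]$ be irreducible of degree $D$, and let $h\ge2$ and $\mu\ge1$ be integers. The columns of the full Parvaresh--Vardy design are all the polynomials $f\in\F_q[Y]$ of degree less than $D$. Its blocks are indexed by $\omega\in\F_q$, with
\[
g_\omega(f)=\big(f_0(\omega),\dots,f_{\mu-1}(\omega)\big),\qquad f_i=f^{h^i}\bmod E .
\]
Thus $p=q^D$, $d=q$ and $m=q^\mu$. We use two published results.

\begin{theorem}[Theorem 3.3 in \cite{GUV09}]\label{thm:guv}
Any $x\le h^\mu$ columns of this design cover at least $\big(q-(D-1)(h-1)\mu\big)x$ rows.
\end{theorem}

\begin{theorem}[Weil; Theorem 5.38 in \cite{LN97}]\label{thm:weil}
Let $\psi$ be a nontrivial additive character of a finite field $\mathbb K$. If $F\in\mathbb K[Z]$ has positive degree prime to the characteristic, then $\big|\sum_{f\in\mathbb K}\psi(F(f))\big|\le(\deg F-1)|\mathbb K|^{1/2}$.
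\end{theorem}

\begin{proposition}\label{prop:pv}
Assume that $D\ge6\mu$, that $h\le q$, and that $h$ is not a power of the characteristic $\ell$ of $\F_q$. Then the full Parvaresh--Vardy design is equidistributed, for every choice of $E$.
\end{proposition}

\begin{proof}
Let $T\subseteq\F_q$. If $|T|>D$, then $g_T$ is injective and $m^{|T|}\ge p$. Both terms in Definition~\ref{def:equi} then lie in $[0,1/p]$.

Let $|T|\le D$, and let $\chi$ be the canonical additive character of $\F_q$. By Fourier inversion, it suffices to show that
\[
\Sigma=\frac1p\sum_f\chi\Big(\sum_{i<\mu}\sum_{\omega\in T}c_{\omega,i}\,f_i(\omega)\Big)
\]
has modulus at most $p^{-1/3}$ whenever the $c_{\omega,i}\in\F_q$ are not all zero.

Identify the columns with the field $\mathbb K=\F_q[Y]/(E)$. For each $i$, the linear form $f\mapsto\sum_{\omega\in T}c_{\omega,i}f(\omega)$ equals $\operatorname{Tr}_{\mathbb K/\F_q}(a_if)$ for some $a_i\in\mathbb K$. Evaluations at $|T|\le D$ points are linearly independent, so the $a_i$ are not all zero. With $\psi=\chi\circ\operatorname{Tr}_{\mathbb K/\F_q}$, we get
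\[
\Sigma=\frac1p\sum_{f\in\mathbb K}\psi\Big(\sum_{i<\mu}a_if^{h^i}\Big).
\]
Write $h=\ell^eh_0$, with $h_0>1$ prime to $\ell$. Since $\psi(f^\ell)=\psi(f)$, we have $\psi(a_if^{h^i})=\psi(a_i'f^{h_0^i})$, where $a'_i$ is the $\ell^{ei}$-th root of $a_i$. The exponents $h_0^i$ are distinct. So $\sum_ia'_iZ^{h_0^i}$ is a nonzero polynomial, and its degree is positive, prime to $\ell$ and at most $m$. Theorem~\ref{thm:weil} gives $|\Sigma|\le m\,p^{-1/2}\le p^{-1/3}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sep}}

For the random family, take $m=400s$, $p=m^{12}$ and $d=\lceil48\log p\rceil$, and apply Proposition~\ref{prop:random}.

For the Parvaresh--Vardy family, fix an integer $b>2/\alpha$ and let $\mu\to\infty$. Take
\[
h=2\mu^b+1,\qquad D=12\mu,\qquad s=\lfloor h^\mu/2\rfloor,
\]
and let $q$ be the power of two in $[24Dh\mu,48Dh\mu)$. The design is a $(2s,1/24)$-expander by Theorem~\ref{thm:guv}, and it is equidistributed by Proposition~\ref{prop:pv}. Here $d=q$ has order $\mu^{b+2}$, $n=q^{\mu+1}=s^{1+2/b+o(1)}$ and $p=m^{12}$.

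In both families, for large $s$, condition \eqref{eq:range} holds, $p$ is polynomial in $s$, and $\log p\le d\le(\log p)^{O(1)}$. Theorem~\ref{thm:lower} gives the lower bound. Theorem~\ref{thm:lasso} applies with $\kappa$ of order $\log\log p$ and gives the upper bound. \qed

\section{Conclusions}

On the random and Parvaresh--Vardy designs studied here, the $\ell_1$ bound of \cite{dC14} improves by at most a factor of order $d$ when the loss is a single coordinate or the $\ell_2$-norm, whatever the estimator. This limit comes from the near independence of the blocks, and follows neither from sparsity nor from expansion. A few blocks with the dependence of a tensor code replace $d$ by $d^\kappa$, with $\kappa$ of order $\log\log p$.

The lower bound does not cover small $p$, Parvaresh--Vardy graphs with deleted columns, or exponents $h$ that are powers of the characteristic. The improved designs remain far from the $\ell_2$ rate $\sigma\sqrt{s\log p}$ of dense Gaussian designs. We do not know whether a matrix with $p\ge n^3$ and polylogarithmic degree can have a polynomially small peak.

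\end{document}
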